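\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lap}{\operatorname{Lap}}
\newcommand{\lmm}{\textup{\textsc{lmm}}}

\title{A Short Analysis of the Large Margin Mechanism\\
for Differentially Private Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private maximization asks for an item of nearly the highest score when the
scores are computed from sensitive data. The large margin mechanism of
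Chaudhuri, Hsu and Song solves this problem under approximate differential
privacy, with an error governed by the number of near maximizers. Its original
privacy proof certifies a margin and then composes three mechanisms.

We prove the same privacy and utility guarantees, for the same algorithm and
with the same constants, without certifying a margin. The chance of stopping at
a given rank is multiplied by the chance of then choosing a borderline item,
and the margin cancels from the bound on this product. The argument also
permits a simpler algorithm, which needs a smaller margin and is analyzed with
finite sums alone.
\end{abstract}

\section{Introduction}

Differential privacy~\cite{DMNS06} limits how much one person's record can
affect the output distribution of an algorithm. Many private algorithms must at
some point choose a high-scoring item from a list of $K$ candidates. The
exponential mechanism~\cite{MT07} does this with an error proportional to
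$\log K$, which is wasteful when few of the candidates are competitive.

Chaudhuri, Hsu and Song~\cite{CHS14} showed that $K$ can be replaced by the
number of near maximizers, even when that number is unknown. Their \emph{large
margin mechanism} draws a random cutoff $L$ and runs the exponential mechanism
on the $L$ best items. The danger to privacy comes from \emph{borderline}
items, which may leave the top $L$ when one record changes. The proof
in~\cite{CHS14} first shows that, with high probability, $L$ certifies a wide
gap between the best score and the $(L+1)$-th. It then shows that borderline
items are unlikely whenever the certificate is valid.

This paper observes that the certificate is unnecessary. What must be small is
the product
\[
  \Pr(L=\ell)\cdot\Pr(\text{the output is borderline}\mid L=\ell).
\]
If $g$ is the gap at rank $\ell$, the first factor is at most a small multiple
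of $e^{cg}$, and the second is at most a multiple of $e^{-cg}$, with the same
$c$. The gap cancels, so wide and narrow gaps need not be distinguished.

We use this to prove the main result of~\cite{CHS14}, the privacy guarantee
(Theorem~\ref{thm:privacy}) together with the utility guarantee
(Theorem~\ref{thm:utility}), with no change to the algorithm or its constants.
One short lemma and a check of its two hypotheses replace five lemmas and a
composition argument. The proofs invoke no outside theorem on privacy.

Finally, we show that the two hypotheses can be met by a telescoping formula
(Theorem~\ref{thm:explicit}). A reader who wants the guarantees of~\cite{CHS14}
and is free to choose the algorithm can thus dispense with Laplace noise and
the sparse vector argument as well.

\section{Background}

We fix the setting and then recall how the original proof is organized.

\subsection{Differential Privacy and Private Maximization}

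Datasets $D,D'\in\cX^n$ are \emph{neighbors} if they differ in one entry.

\begin{definition}[Differential privacy~\cite{DMNS06,DKMMN06}]
A randomized algorithm $\cA$ is \emph{$(\alpha,\delta)$-approximate
differentially private} if
$\Pr(\cA(D)\in S)\le e^{\alpha}\Pr(\cA(D')\in S)+\delta$
for every pair of neighbors $D,D'$ and every set $S$ of outputs.
\end{definition}

\begin{definition}[Private maximization]
An instance consists of a universe $\cU=\{1,\dots,K\}$ and a function
$f:\cU\times\cX^n\to\mathbb{R}$ with $|f(i,D)-f(i,D')|\le 1/n$ for all $i$ and
all neighbors $D,D'$. Given $D$, the task is to output privately an item $i$
for which $f(i,D)$ is large.
\end{definition}

Throughout, $\alpha>0$ and $\delta\in(0,1)$. The Laplace distribution $\Lap(b)$
has density $e^{-|x|/b}/(2b)$. If $X\sim\Lap(b)$, then
$\Pr(X>bt)=e^{-t}/2$ for $t\ge0$, and $\E e^{tX}=1/(1-b^2t^2)$ for $|t|<1/b$.

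\subsection{The Previous Analysis}

The privacy proof in~\cite[Appendix~A]{CHS14} treats the algorithm as three
mechanisms: a noisy maximum, a sparse vector search for the cutoff, and a
restricted exponential mechanism. Each of the first two has a privacy lemma and
an accuracy lemma. The accuracy lemmas, one of which controls the noise at all
ranks simultaneously, define an event on which a margin is certified. A fifth
lemma treats the third mechanism under that margin. The pieces are composed by
integrating over the noisy maximum and the cutoff on this event.

Two ideas of that proof remain in ours, and both are proved in full below. One
is the item-by-item comparison of restricted exponential mechanisms, including
the bound on the weight of borderline items~\cite[Lemma~5]{CHS14}. The other is
the standard translation of noise behind the sparse vector
technique~\cite{HR10,DR14}, which Theorem~\ref{thm:explicit} does not need. The
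separate analysis of the noisy maximum, the two accuracy lemmas, the certifying
event and the composition over it all disappear. The original utility proof is
already short, and we follow it.

\section{The Large Margin Mechanism}

This section states the algorithm of~\cite{CHS14} and its two guarantees.

\subsection{Margins}
\label{sec:margins}

Write $f^{(1)}(D)\ge\dots\ge f^{(K)}(D)$ for the sorted values of $f(\cdot,D)$,
and put $f^{(K+1)}(D)=-\infty$.

\begin{condition}[Margin condition~\cite{CHS14}]
For $1\le\ell\le K$ and $\gamma>0$, the dataset $D$ satisfies the
\emph{$(\ell,\gamma)$-margin condition} if
$f^{(1)}(D)-f^{(\ell+1)}(D)>\gamma$.
\end{condition}

Put $\eps:=\alpha/6$. We define the weights, sorted weights and gaps by
\[
  w_i:=e^{\eps n f(i,D)},\qquad
  v_r:=e^{\eps n f^{(r)}(D)},\qquad
  g_r:=n\bigl(f^{(1)}(D)-f^{(r+1)}(D)\bigr).
\]
Thus $v_{K+1}=0$ and $v_{r+1}/v_1=e^{-\eps g_r}$. A prime marks the
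corresponding quantity for a neighbor $D'$.

For $r\le K$, the $r$ best items for $D$ all score at least $f^{(r)}(D)-1/n$ on
$D'$. By symmetry, $|f^{(r)}(D)-f^{(r)}(D')|\le1/n$. In particular,
$|g_r-g_r'|\le2$ for $r<K$. Call a positive function of the dataset
\emph{stable} if it changes by a factor of at most $e^{\eps}$ between
neighbors. Then $w_1,\dots,w_K$ and $v_1,\dots,v_K$ are stable. Sums,
reciprocals and positive constant multiples of stable functions are stable.

\subsection{Algorithm}

Algorithm~\ref{alg:lmm} is Algorithm~1 of~\cite{CHS14}, with the noisy maximum
$f^{(1)}(D)+Z/n$ substituted into the stopping test. Its thresholds are
\begin{equation}
  \label{eq:T}
  T^{(r)}:=\frac6n+\frac1{n\alpha}\left(
    3\ln\frac3{2\delta}+6\ln\frac3\delta
    +12\ln\frac{3r(r+1)}\delta+6\ln\frac{3r}\delta\right).
\end{equation}

\begin{algorithm}[ht]
\caption{The large margin mechanism $\lmm(\alpha,\delta,D)$}
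\label{alg:lmm}
\begin{algorithmic}[1]
\STATE \emph{Cutoff.} Independently draw $Z\sim\Lap(3/\alpha)$,
  $G\sim\Lap(6/\alpha)$ and $Z_1,\dots,Z_{K-1}\sim\Lap(12/\alpha)$.
  Say that rank $r\in\{1,\dots,K-1\}$ \emph{passes} if
  \[
    g_r+Z>Z_r+G+nT^{(r)}.
  \]
  Let $L$ be the first rank that passes, or $K$ if none does.
\STATE \emph{Selection.} Among the $L$ best items (with any tie-breaking),
  output $I=i$ with probability proportional to $w_i$.
\end{algorithmic}
\end{algorithm}

\subsection{Privacy and Utility Guarantees}

The following are Theorems~2 and~3 of~\cite{CHS14}. We prove them in
Appendices~\ref{app:privacy} and~\ref{app:utility}.

\begin{theorem}[Privacy guarantee]
\label{thm:privacy}
The algorithm $\lmm(\alpha,\delta,\cdot)$ is $(\alpha,\delta)$-approximate
differentially private.
\end{theorem}

\begin{theorem}[Utility guarantee]
\label{thm:utility}
Let $\eta\in(0,1)$, and let $D$ satisfy the $(\ell^*,\gamma^*)$-margin
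condition with $\gamma^*=\frac{21}{n\alpha}\ln\frac3\eta+T^{(\ell^*)}$. With
probability at least $1-\eta$, the output $I$ of $\lmm(\alpha,\delta,D)$ obeys
\begin{equation}
  \label{eq:utility}
  f(I,D)\ge f^{(1)}(D)-\frac{6\ln(2\ell^*/\eta)}{n\alpha}.
\end{equation}
\end{theorem}

\section{An Illustrative Application}

Once the cutoff no longer has to certify a margin, it can be drawn more simply.
Define
\[
  b_0:=\frac1{v_1},\qquad
  b_r:=\frac{\delta e^{-2\eps}}{r^2(r+1)\,v_{r+1}}\quad(1\le r<K),\qquad
  B_r:=b_0+\dots+b_r.
\]
The \emph{explicit cutoff} is the random $L\in\{1,\dots,K\}$ with
\begin{equation}
  \label{eq:explicit}
  \Pr(L>r)=\frac{b_0}{B_r}\qquad(0\le r<K).
\end{equation}
To sample it, draw $V$ uniformly from $(0,1)$ and take the first $r$ with
$VB_r>b_0$, or $K$ if there is none. Laws of this form are known:
Durfee~\cite[Lemma~3.3]{D23} obtains them by running the sparse vector
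technique with Gumbel noise. We use only the formula~\eqref{eq:explicit}.

\begin{theorem}[Guarantees for the explicit cutoff]
\label{thm:explicit}
The explicit cutoff followed by the selection step is
$(\alpha,\delta)$-approximate differentially private. For every
$\eta\in(0,1)$, its output obeys~\eqref{eq:utility} with probability at least
$1-\eta$ whenever $D$ satisfies the $(\ell^*,\gamma^\circ)$-margin condition
with
\[
  \gamma^\circ=\frac2n+\frac6{n\alpha}
  \left(\ln\frac2\eta+\ln\bigl(\ell^*(\ell^*+1)\bigr)
  +\ln\frac{\ell^*}\delta\right).
\]
\end{theorem}

The proof is in Appendix~\ref{app:explicit}. A term-by-term comparison
with~\eqref{eq:T} gives $\gamma^\circ<\gamma^*$, so this algorithm has both of
the guarantees in Theorems~\ref{thm:privacy} and~\ref{thm:utility}.

\section{Additional Related Work}

Testing for stability before acting on it goes back to the
propose-test-release framework of Dwork and Lei~\cite{DL09}. Carvalho et
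al.~\cite{CWGM20} and Zhu and Wang~\cite{ZW22} apply such tests to gaps between
consecutive scores in order to release sets of top items. Mitrovic et
al.~\cite{MBKK17} use the large margin mechanism for submodular maximization.
As we recall it, their version already simplifies the noisy maximum, and we
claim no novelty for treating that step as inessential.

Several algorithms handle large universes in other ways. Durfee and
Rogers~\cite{DR19} run the exponential mechanism on a given number of top
items, and make borderline items unlikely by adding an outcome on which the
algorithm abstains. This is the closest precedent we know for controlling
borderline items without a certificate. Bun et al.~\cite{BKSW19} combine
hashing with the GAP-MAX algorithm of~\cite{BDRS18}, taking a bound on the
number of near maximizers as a parameter. Moran and Yan~\cite{MY26} allow
data-dependent candidate sets that carry a suitable rank function. In contrast,
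Theorems~\ref{thm:privacy} and~\ref{thm:utility} concern an algorithm that
never abstains, is not told $\ell^*$, and assumes no further structure. We know
of no earlier proof of them that departs substantially from the one
in~\cite{CHS14}.

\section{Conclusion and Future Work}

The large margin mechanism is private because its cutoff is private and because,
on average over the cutoff, its output is rarely borderline. Bounding this
average directly removes the need to certify a margin. It would be interesting
to know which other propose-test-release algorithms admit the same
cancellation.

\begin{thebibliography}{99}

\bibitem{BDRS18}
M.~Bun, C.~Dwork, G.~N. Rothblum, and T.~Steinke.
Composable and versatile privacy via truncated CDP.
In \emph{STOC}, 2018.

\bibitem{BKSW19}
M.~Bun, G.~Kamath, T.~Steinke, and Z.~S. Wu.
Private hypothesis selection.
In \emph{NeurIPS}, 2019. arXiv:1905.13229.

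\bibitem{CWGM20}
R.~S. Carvalho, K.~Wang, L.~Gondara, and C.~Miao.
Differentially private top-$k$ selection via stability on unknown domain.
In \emph{UAI}, 2020.

\bibitem{CHS14}
K.~Chaudhuri, D.~Hsu, and S.~Song.
The large margin mechanism for differentially private maximization.
In \emph{NIPS}, 2014. arXiv:1409.2177.

\bibitem{D23}
D.~Durfee.
Unbounded differentially private quantile and maximum estimation.
arXiv:2305.01177, 2023.

\bibitem{DR19}
D.~Durfee and R.~Rogers.
Practical differentially private top-$k$ selection with pay-what-you-get
composition.
In \emph{NeurIPS}, 2019. arXiv:1905.04273.

\bibitem{DKMMN06}
C.~Dwork, K.~Kenthapadi, F.~McSherry, I.~Mironov, and M.~Naor.
Our data, ourselves: Privacy via distributed noise generation.
In \emph{EUROCRYPT}, 2006.

\bibitem{DL09}
C.~Dwork and J.~Lei.
Differential privacy and robust statistics.
In \emph{STOC}, 2009.

\bibitem{DMNS06}
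C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{TCC}, 2006.

\bibitem{DR14}
C.~Dwork and A.~Roth.
The algorithmic foundations of differential privacy.
\emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4), 2014.

\bibitem{HR10}
M.~Hardt and G.~N. Rothblum.
A multiplicative weights mechanism for privacy-preserving data analysis.
In \emph{FOCS}, 2010.

\bibitem{MT07}
F.~McSherry and K.~Talwar.
Mechanism design via differential privacy.
In \emph{FOCS}, 2007.

\bibitem{MBKK17}
M.~Mitrovic, M.~Bun, A.~Krause, and A.~Karbasi.
Differentially private submodular maximization: Data summarization in disguise.
In \emph{ICML}, 2017.

\bibitem{MY26}
S.~Moran and C.~Yan.
Nearly linear private learning of Littlestone classes.
arXiv:2610.23160, 2026.

\bibitem{ZW22}
Y.~Zhu and Y.-X. Wang.
Adaptive private-$K$-selection with adaptive $K$ and application to multi-label
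PATE.
arXiv:2203.16100, 2022.

\end{thebibliography}

\appendix

\section{Privacy Analysis}
\label{app:privacy}

We give two conditions on the cutoff that imply privacy, and then check them
for Algorithm~\ref{alg:lmm}.

\subsection{Selection after a Random Cutoff}

\begin{lemma}
\label{lem:cutoff}
Let $L\in\{1,\dots,K\}$ be any data-dependent random cutoff. Put
$q_\ell:=\Pr(L=\ell)$ and $\rho_\ell:=\ell e^{2\eps}v_{\ell+1}/v_1$. Suppose
that for all neighbors $D,D'$,
\begin{align}
  q_\ell&\le e^{4\eps}q_\ell' &&(1\le\ell\le K),
  \tag{C1}\label{C1}\\
  q_\ell\min\{1,\rho_\ell\}&\le\frac{\delta}{\ell(\ell+1)} &&(1\le\ell<K).
  \tag{C2}\label{C2}
\end{align}
Then this cutoff followed by the selection step is
$(\alpha,\delta)$-approximate differentially private.
\end{lemma}

\begin{proof}
Fix neighbors $D,D'$. Call a pair $(\ell,i)$ \emph{safe} if
$w_i>e^{2\eps}v_{\ell+1}$. For a safe pair, $w_i>v_{\ell+1}$ and, by stability,
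$w_i'>v_{\ell+1}'$. So $i$ is among the $\ell$ best items for both datasets,
however ties are broken. By~\eqref{C1} and stability,
\[
  \Pr(L=\ell,\,I=i)=\frac{q_\ell\,w_i}{v_1+\dots+v_\ell}
  \le e^{6\eps}\,\frac{q_\ell'\,w_i'}{v_1'+\dots+v_\ell'}
  =e^{\alpha}\Pr(L'=\ell,\,I'=i).
\]
Given $L=\ell$, the candidates $i$ for which $(\ell,i)$ is unsafe have total
weight at most $\ell e^{2\eps}v_{\ell+1}$, while all candidates together have
weight at least $v_1$. So $(L,I)$ is unsafe with conditional probability at
most $\min\{1,\rho_\ell\}$, which is zero for $\ell=K$. For $S\subseteq\cU$,
summing over the safe pairs with $i\in S$ and adding the unsafe ones gives
\[
  \Pr(I\in S)\le e^{\alpha}\Pr(I'\in S)+\sum_{\ell<K}q_\ell\min\{1,\rho_\ell\}.
\]
By~\eqref{C2}, the last sum is at most $\delta$.
\end{proof}

\subsection{Privacy of Algorithm~\ref{alg:lmm}}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
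We apply Lemma~\ref{lem:cutoff}. The variables $Z$, $G$ and $Z_r$ have scales
$1/(2\eps)$, $1/\eps$ and $2/\eps$.

\emph{Condition~\eqref{C1}.} Take any noise vector that gives $L=\ell$ on $D$.
Add $2$ to $G$ and, if $\ell<K$, subtract $4$ from $Z_\ell$. The right side of
the test rises by $2$ at each rank $r<\ell$ and, if $\ell<K$, falls by $2$ at
rank $\ell$. Since $|g_r-g_r'|\le2$, the new vector gives cutoff $\ell$ on
$D'$. This fixed translation changes the joint density by a factor of at most
$e^{2\eps}\cdot e^{4\eps/2}=e^{4\eps}$, which proves~\eqref{C1}.

\emph{Condition~\eqref{C2}.} Let $\ell<K$ and $\tau:=nT^{(\ell)}$. The event
$L=\ell$ requires $Z_\ell<g_\ell-\tau+Z-G$. Since
$\Pr(Z_\ell<x)\le e^{\eps x/2}$ for every real $x$, independence gives
\[
  q_\ell\le e^{\eps(g_\ell-\tau)/2}\;\E e^{\eps Z/2}\;\E e^{-\eps G/2}
  =\tfrac{16}{15}\cdot\tfrac43\cdot e^{\eps(g_\ell-\tau)/2}
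  \le\tfrac32\,e^{\eps(g_\ell-\tau)/2}.
\]
On the other hand,
\[
  \min\{1,\rho_\ell\}\le\sqrt{\rho_\ell}=\sqrt\ell\,e^{\eps(2-g_\ell)/2}.
\]
When we multiply these bounds, $g_\ell$ cancels:
\begin{equation}
  \label{eq:cancel}
  q_\ell\min\{1,\rho_\ell\}\le\tfrac32\sqrt\ell\,e^{-\eps(\tau-2)/2}.
\end{equation}
Dropping positive terms from~\eqref{eq:T} gives
$\eps(\tau-2)/2\ge\ln\bigl(3\ell(\ell+1)/\delta\bigr)+\frac12\ln\ell$,
and~\eqref{C2} follows.
\end{proof}

\begin{remark}
If all four logarithms in~\eqref{eq:T} are kept, the right side
of~\eqref{eq:cancel} is at most
\[
  \frac32\sqrt\ell\,\Bigl(\frac{2\delta}3\Bigr)^{1/4}
  \Bigl(\frac\delta3\Bigr)^{1/2}\frac{\delta}{3\ell(\ell+1)}
  \Bigl(\frac\delta{3\ell}\Bigr)^{1/2}
  \le\frac{\delta^{9/4}}{6\,\ell(\ell+1)}.
\]
So the same proof shows that $\lmm(\alpha,\delta,\cdot)$ is in fact
$(\alpha,\delta^{9/4}/6)$-approximate differentially private.
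\end{remark}

\section{Utility Analysis}
\label{app:utility}

\begin{proof}[Proof of Theorem~\ref{thm:utility}]
An item that violates~\eqref{eq:utility} has weight less than
$\eta v_1/(2\ell^*)$. When $L\le\ell^*$, at most $\ell^*$ such items are
candidates, and the total weight of the candidates is at least $v_1$. Hence,
for any random cutoff,
\begin{equation}
  \label{eq:reduce}
  \Pr\bigl(\text{\eqref{eq:utility} fails}\bigr)\le\Pr(L>\ell^*)+\eta/2.
\end{equation}
If $L>\ell^*$ in Algorithm~\ref{alg:lmm}, then $\ell^*<K$ and rank $\ell^*$
does not pass. By the margin condition,
\[
  -Z+G+Z_{\ell^*}\ge g_{\ell^*}-nT^{(\ell^*)}
  >\frac{3+6+12}{\alpha}\ln\frac3\eta .
\]
So one of $-Z$, $G$, $Z_{\ell^*}$ exceeds $\ln(3/\eta)$ times its scale. Each
does so with probability $\eta/6$, and therefore $\Pr(L>\ell^*)\le\eta/2$.
\end{proof}

\section{Analysis of the Explicit Cutoff}
\label{app:explicit}

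This proof uses Lemma~\ref{lem:cutoff} and inequality~\eqref{eq:reduce},
neither of which involves Laplace noise.

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Taking differences in~\eqref{eq:explicit} gives
\[
  q_\ell=\frac{b_0\,b_\ell}{B_{\ell-1}B_\ell}\quad(\ell<K),
  \qquad q_K=\frac{b_0}{B_{K-1}}.
\]
Each of these is a product of at most four stable functions, so~\eqref{C1}
holds. Every $B_r$ is at least $b_0$, so for $\ell<K$ we have
$q_\ell\,\rho_\ell\le(b_\ell/b_0)\,\rho_\ell=\delta/(\ell(\ell+1))$, which
gives~\eqref{C2}. Privacy follows from Lemma~\ref{lem:cutoff}.

For utility, by~\eqref{eq:reduce} it suffices to show that
$\Pr(L>\ell^*)\le\eta/2$. This is trivial if $\ell^*=K$. Otherwise
$g_{\ell^*}>n\gamma^\circ$, and
\[
  \Pr(L>\ell^*)\le\frac{b_0}{b_{\ell^*}}
  =\frac{(\ell^*)^2(\ell^*+1)}{\delta}\,e^{-\eps(g_{\ell^*}-2)}
  \le\frac\eta2 . \qedhere
\]
\end{proof}

\begin{remark}
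A certificate argument needs, at each rank, either $q_\ell$ or $\rho_\ell$ to
be $O(\delta)$. The explicit cutoff does not have this property. If $K=2$ and
the gap is such that $\rho_1=\sqrt\delta$, then
$q_1=\sqrt\delta/(2+\sqrt\delta)$, and only the product is $O(\delta)$.
\end{remark}

\end{document}
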